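# Maximizing Non-Monotone Submodular Functions from Samples: The Optimal Ratio Is 6/17

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unconstrained maximization of a nonnegative, possibly non-monotone, submodular function that is known only through its values on uniformly random sets. We prove that the optimal approximation ratio is exactly $6/17$. The best previous guarantee in this setting was $1/3$, from an algorithm of Feige, Mirrokni and Vondrák. On $n$ items, our algorithm attains $6/17-\varepsilon$ with $O(n^2/\varepsilon^2)$ samples, and it tolerates noisy observations. Any constant improvement requires exponentially many samples, even with exact observations and unlimited computation. We also characterize the optimal ratio when each item is sampled with any common probability $\theta$. The algorithm carries the approach of Yuan and Tang, which estimates marginal contributions from samples and hedges with a random solution, to functions that have neither monotonicity nor bounded curvature.

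## 1. Introduction

Non-monotone submodular functions arise in machine learning whenever selecting more items can hurt. Examples include graph cuts, summarization with a redundancy penalty (Lin and Bilmes 2010), and inference in determinantal point processes (Gillenwater et al. 2012).

The basic problem for these functions is *unconstrained submodular maximization*. Given a ground set $\Omega$ of $n$ items and a submodular function $f:2^\Omega\to\mathbb R_{\ge0}$, we seek a set of largest value. If $f$ can be queried at will, the best ratio attainable with polynomially many queries is $1/2$ (Feige et al. 2011, Buchbinder et al. 2015).

Often $f$ cannot be queried. Consider a team deciding which of $n$ data sources to train a model on. Sources overlap, and some are harmful, so it is natural to model performance as a non-monotone submodular function. The team has the log of a randomized experiment. In each run, a fair coin decided whether each source was included, and a noisy score was recorded. The team must choose its sources from this log alone.

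This is *optimization from samples* (Balkanski et al. 2017) under the uniform distribution. Learning $f$ does not answer the question. Under this distribution, $f$ can be learned within a factor $1+\varepsilon$ on most sets (Feldman and Vondrák 2016), but its maximizer may be a very atypical set. A random set gives ratio $1/4$. The non-adaptive algorithm of Feige et al. (2011) can be run from uniform samples and gives $1/3$. To our knowledge, no better guarantee was known in this model, and the optimal ratio was open.

We settle this question, starting from the method that Yuan and Tang (2024) use for monotone submodular sequencing. They estimate marginal contributions by differences of sample averages and maximize the resulting linear objective. They hedge against its errors with a random solution, accounting for the overlap between that solution and the optimum. In our problem a random set contains half of the optimum, and no curvature bound is available. We replace the curvature argument by a sharp inequality in four variables. Our contributions are as follows.

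- An algorithm with ratio $6/17-\varepsilon$ that uses $O(n^2/\varepsilon^2)$ samples (Theorem 1).
- A proof that ratio $6/17+\varepsilon$ requires $e^{\Omega(n)}$ samples, even if the learner may also query sets near its samples (Theorem 2).
- For every sampling probability $\theta$, a characterization of the optimal ratio as the value of a convex program in 81 variables (Theorem 3).

With binary feedback, the dependence of the sample size on $n$ is also optimal (Lemma 6).

## 2. Related Work

Balcan and Harvey (2011) studied learning submodular functions from examples. Balkanski et al. (2017) introduced optimization from samples and showed that it can fail for classes that are both learnable and optimizable. Positive results are known for monotone functions of bounded curvature (Balkanski et al. 2016), for their sequential version (Yuan and Tang 2024), and for coverage functions with structured samples (Chen et al. 2020). Balkanski and Singer (2017) treat minimization. The difference-of-averages estimator originates with Balkanski et al. (2016, 2017).

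The closest earlier algorithm is due to Feige et al. (2011). It returns a uniformly random set with probability $8/9$, and otherwise returns the items of positive expected marginal contribution. Our algorithm uses the same statistic but a different second candidate. Section 5.1 shows that this change is necessary. Selecting items with probabilities that depend on a local statistic is familiar from oblivious algorithms for directed cuts (Feige and Jozeph 2015).

Recent work studies the stronger model in which an algorithm chooses one batch of queries; see arXiv:2612.43047 and Ene and Nguyen (2026). The latter paper proves that one batch cannot beat $1/2-2^{-15}$, and reports a guarantee of $\sqrt2-1$ due to Hajiaghayi. Hardness in that model transfers to samples, but it cannot go below $\sqrt2-1\approx0.414$. Our bound $6/17\approx0.353$ therefore separates uniform samples from non-adaptive queries.

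Our hardness proof hides a random partition by making the function locally symmetric. This idea comes from Feige et al. (2011) and the symmetry gap method of Vondrák (2013). The new ingredients are the inequality in Lemma 1 and the function in Theorem 2 that makes it tight.

## 3. Preliminaries and Problem Formulation

A set function $f$ is submodular if $f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$ for all $X,Y$.

A continuous function $G:[0,1]^d\to\mathbb R$ is *DR-submodular* if the increment $G(z+te_j)-G(z)$ is nonincreasing in $z$, for every coordinate $j$ and every $t\ge0$. We use three standard facts (see Bian et al. 2017):

- Such a function is concave in each coordinate.
- It satisfies the *lattice inequality* $G(z)+G(z')\ge G(z\wedge z')+G(z\vee z')$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum.
- A smooth function is DR-submodular exactly when all its second partial derivatives are nonpositive.

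### 3.1. Utility Function

The unknown function $f:2^\Omega\to\mathbb R_{\ge0}$ is submodular. Fix a maximizer $O$ and write $\mathrm{OPT}=f(O)$. We assume $\mathrm{OPT}>0$.

The multilinear extension $F(p)$ is the expected value of $f$ on a set that contains each item $i$ independently with probability $p_i$. It is nonnegative and DR-submodular.

A sample is a pair $(S,\phi)$, where the observed utility $\phi$ satisfies
$$\mathbb E[\phi\mid S]=f(S),\qquad \mathbb E[\phi^2\mid S]\le\delta^2 .$$
For *exact* samples, $\phi=f(S)$ and we may take $\delta=\mathrm{OPT}$. For *binary feedback*, $\phi\in\{0,1\}$ and we may take $\delta=1$.

### 3.2. Problem Formulation

For $\theta\in(0,1)$, let $\mathcal D_\theta$ be the distribution that includes each item independently with probability $\theta$. Thus $\mathcal D_{1/2}$ is uniform over all feasible sets.

An algorithm receives independent samples $(S_1,\phi_1),\dots,(S_m,\phi_m)$ with $S_\ell\sim\mathcal D_\theta$ and returns a set $S^\diamond$. It has ratio $\gamma$ if $\mathbb E f(S^\diamond)\ge\gamma\,\mathrm{OPT}$ for every $f$. The *optimal ratio* for $\mathcal D_\theta$ is the supremum of the constants $\gamma$ attainable with polynomially many exact samples.

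## 4. Algorithm Design

For $R\sim\mathcal D_\theta$, the expected marginal contribution of item $i$ is
$$\Delta(i)=\mathbb E[f(R)\mid i\in R]-\mathbb E[f(R)\mid i\notin R]=\partial_iF(\theta,\dots,\theta).$$
We estimate it by a difference of two averages, each normalized by its expected number of terms:
$$\widetilde\Delta(i)=\frac1{\theta m}\sum_{\ell:\,i\in S_\ell}\phi_\ell-\frac1{(1-\theta)m}\sum_{\ell:\,i\notin S_\ell}\phi_\ell. \tag{1}$$
Using these estimates as weights gives the linear problem

> **P.1** $\quad\max_{S\subseteq\Omega}\ \sum_{i\in S}\widetilde\Delta(i)$.

It is solved by $A=\{i:\widetilde\Delta(i)>0\}$. The weights describe $f$ only near a typical sample, so $A$ itself may have small value. Our algorithm for $\theta=1/2$ moves one third of the way from the uniform distribution toward $A$, and hedges this move with a uniformly random set.

**Algorithm 1: Selection-from-Samples**

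1. Compute $\widetilde\Delta(i)$ for every $i\in\Omega$, and solve **P.1** to obtain $A$.
2. With probability $8/17$, let $S^\diamond$ be a uniformly random subset of $\Omega$.
3. Otherwise, form $S^\diamond$ by including each item of $A$ with probability $2/3$ and each other item with probability $1/3$, independently.
4. Return $S^\diamond$.

The algorithm uses $O(mn)$ arithmetic operations and does not need to know $\delta$.

## 5. Performance Analysis

The sets $A$ and $O$ divide the items into four blocks:
$$\Omega_1=A\cap O,\qquad \Omega_2=A\setminus O,\qquad \Omega_3=O\setminus A,\qquad \Omega_4=\Omega\setminus(A\cup O).$$
For $z\in[0,1]^4$, let $G_f(z)$ be the value of $F$ when every item of $\Omega_j$ has probability $z_j$. The second partial derivatives of $G_f$ are sums of those of $F$, so $G_f$ is nonnegative and DR-submodular. Also $G_f(1,0,1,0)=\mathrm{OPT}$.

Write $c=(\theta,\theta,\theta,\theta)$ and
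$$c^1=(0,\theta,\theta,\theta),\quad c^2=(\theta,0,\theta,\theta),\quad c^3=(\theta,\theta,1,\theta),\quad c^4=(\theta,\theta,\theta,1).$$
Let $\mathrm{err}_j=\sum_{i\in\Omega_j}|\widetilde\Delta(i)-\Delta(i)|$ and $\mathrm{err}=\sum_j\mathrm{err}_j$.

We have $\partial_jG_f(c)=\sum_{i\in\Omega_j}\Delta(i)$. By the choice of $A$, this is at least $-\mathrm{err}_j$ for $j=1,2$ and at most $\mathrm{err}_j$ for $j=3,4$. Concavity in coordinate $j$ then gives
$$G_f(c^j)\le G_f(c)+\mathrm{err}_j\qquad(j=1,2,3,4). \tag{2}$$

The analysis rests on two lemmas. The first converts (2) into a guarantee when $\theta=1/2$. The second converts a function of four variables into a hard instance.

**Lemma 1.** *Let $h=1/2$, $a=2/3$, $b=1/3$ and $c=(h,h,h,h)$. Every nonnegative DR-submodular function $G$ on $[0,1]^4$ satisfies*
$$9G(a,a,b,b)+8G(h,0,h,h)+8G(h,h,1,h)-8G(c)\ \ge\ 6G(1,0,1,0). \tag{3}$$

*Proof:* We first eliminate $G(c)$, and then reduce to the vertices of the cube.

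*Step 1: eliminating $G(c)$.* Since $a=\frac23h+\frac13$ and $b=\frac23h$, concavity in the second and third coordinates gives
$$9G(a,a,b,b)\ge4G(a,h,h,b)+2G(a,1,h,b)+2G(a,h,0,b)+G(a,1,0,b). \tag{4}$$

For $q\in\{h,1\}$, apply the lattice inequality to the pair $(a,q,h,b),(h,h,1,b)$ and to the pair $(h,h,h,b),(h,0,h,h)$. The term $G(h,h,h,b)$ cancels in the sum, leaving
$$G(a,q,h,b)+G(h,0,h,h)-G(c)\ge G(a,q,1,b)+G(h,0,h,b)-G(h,h,1,b). \tag{5}$$

For $s\in\{0,h\}$, use the pairs $(a,h,s,b),(a,0,h,h)$ and $(a,h,h,h),(h,h,1,h)$ in the same way:
$$G(a,h,s,b)+G(h,h,1,h)-G(c)\ge G(a,0,s,b)+G(a,h,1,h)-G(a,0,h,h). \tag{6}$$

Combine (4) with twice each of the four inequalities in (5) and (6). This shows that the left side of (3) is at least
$$
\begin{aligned}
\Lambda(G):={}&G(a,1,0,b)\\
&+2G(a,h,1,b)+2G(a,1,1,b)+4G(a,h,1,h)+4G(h,h,1,h)-4G(h,h,1,b)\\
&+2G(a,0,h,b)+2G(a,0,0,b)+4G(h,0,h,b)+4G(h,0,h,h)-4G(a,0,h,h).
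\end{aligned}
$$

*Step 2: reduction to the vertices.* Let $M$ be the multilinear polynomial that agrees with $G$ on $\{0,1\}^4$, and put $E=G-M$. The function $E$ is concave in each coordinate and vanishes at the vertices, so $E\ge0$.

Note that $h=\frac34b+\frac14=\frac34a$. Concavity and nonnegativity give
$$
\begin{aligned}
E(h,h,1,h)&\ge\tfrac34E(h,h,1,b), & E(a,h,1,b)&\ge\tfrac23E(h,h,1,b),\\
E(h,0,h,h)&\ge\tfrac34E(a,0,h,h), & E(a,0,h,b)&\ge\tfrac23E(a,0,h,h).
\end{aligned}
$$
Since $4\cdot\frac34+2\cdot\frac23>4$, these terms cover both negative terms of $\Lambda(E)$. Hence $\Lambda(E)\ge0$, and by linearity $\Lambda(G)\ge\Lambda(M)$.

*Step 3: the vertices.* Write $[z_1z_2z_3z_4]$ for the value of $G$ at a vertex. Expanding $M$ gives the following coefficients of these values in $18\Lambda(M)$.

| | $(z_1,z_4)=(1,0)$ | $(1,1)$ | $(0,0)$ | $(0,1)$ |
|---|---|---|---|---|
| $(z_2,z_3)=(0,1)$ | 34 | 26 | 26 | 22 |
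| $(z_2,z_3)=(1,1)$ | 33 | 27 | 15 | 15 |
| $(z_2,z_3)=(0,0)$ | 33 | 15 | 27 | 15 |
| $(z_2,z_3)=(1,0)$ | 8 | 4 | 4 | 2 |

Each of the following is a lattice inequality with one nonnegative term dropped:
$$
\begin{aligned}
[1100]+[0110]&\ge[1110], & [1100]+[1001]&\ge[1000],\\
[0110]+[0011]&\ge[0010], & [1001]+[0011]&\ge[1011],\\
[1000]+[0010]&\ge[1010], & [1110]+[1011]&\ge[1010].
\end{aligned}
$$
Multiply the three rows by $4$, $11$ and $37$, respectively, and add:
$$8[1100]+15[0110]+15[1001]+22[0011]+26[0010]+26[1011]+33[1000]+33[1110]\ge74[1010].$$
The coefficients on the left are those in the table. The table also contains $34[1010]$, and its remaining terms are nonnegative. Thus $18\Lambda(M)\ge108[1010]$, which proves (3). $\Box$

For the second lemma, divide $[0,1]^4$ into 16 cells along the grid $\{0,\theta,1\}^4$. Let $\mathcal G_\theta$ be the set of nonnegative DR-submodular functions $G$ that are multilinear on each cell and satisfy
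$$G(1,0,1,0)=1,\qquad G(c^j)\le G(c)\quad(j=1,2,3,4).$$
Define
$$\mathrm{val}(G)=\max_{x,y\in[0,1]}G(x,x,y,y).$$

**Lemma 2.** *Let $G\in\mathcal G_\theta$ and $\varepsilon>0$. There is $\kappa>0$ such that the following holds for all large $n$. For every algorithm that receives at most $e^{\kappa n}$ exact samples from $\mathcal D_\theta$, there is a nonnegative submodular $f$ with*
$$\Pr\big[f(S^\diamond)\le(\mathrm{val}(G)+\varepsilon)\,\mathrm{OPT}\big]\ge1-\varepsilon.$$
*This remains true if the algorithm may adaptively query $f$ at any sets within Hamming distance $\kappa n$ of a sample.*

*Proof:* Choose $\varepsilon'\in(0,1)$ with $(\mathrm{val}(G)+2\varepsilon')/(1-\varepsilon')\le\mathrm{val}(G)+\varepsilon$. Lemma 5 in the appendix provides a nonnegative DR-submodular function $H$ with $|H-G|\le\varepsilon'$, positive rationals $w_1,\dots,w_4$ with sum $1$, and a radius $r\in(0,1)$. On the box $\|z-c\|_\infty\le r$, the value $H(z)$ depends only on $w_1z_1+w_2z_2$ and $w_3z_3+w_4z_4$. Put $w_{\min}=\min_jw_j$ and $\kappa=r^2w_{\min}/8$.

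*The instance.* Let $n'\le n$ be the largest integer for which every $w_jn'$ is an integer. For large $n$, we have $n'\ge n/2$. Fix disjoint sets $X,Y\subseteq\Omega$ of sizes $(w_1+w_2)n'$ and $(w_3+w_4)n'$.

Split $X$ into $B_1,B_2$ and $Y$ into $B_3,B_4$ uniformly at random, subject to $|B_j|=w_jn'$. Define
$$z_j(S)=\frac{|S\cap B_j|}{|B_j|},\qquad f(S)=H(z(S)).$$
The function $f$ is nonnegative. It is submodular because the increments of $H$ are nonincreasing. Moreover,
$$\mathrm{OPT}\ge H(1,0,1,0)\ge1-\varepsilon'.$$

Also define $\bar f(S)=H(x,x,y,y)$, where $x=|S\cap X|/|X|$ and $y=|S\cap Y|/|Y|$. This function does not depend on the split, and $\bar f\le\mathrm{val}(G)+\varepsilon'$. If $z(S)$ lies in the box, then $(x,x,y,y)$ also lies in the box and has the same two weighted sums. Hence
$$\|z(S)-c\|_\infty\le r\quad\Longrightarrow\quad f(S)=\bar f(S). \tag{7}$$

*The observations hide the split.* Every block has at least $w_{\min}n/2$ items. By Hoeffding's inequality, a sample violates $\|z(S)-c\|_\infty\le r/2$ with probability at most $8e^{-2\kappa n}$. With probability at least $1-8e^{-\kappa n}$, no sample does.

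Changing at most $\kappa n$ items changes each $z_j$ by at most $r^2/4\le r/2$. On this event, therefore, (7) applies to all samples and all permitted queries.

*The output.* Let $T$ be the output obtained with the same sample sets and random coins when all answers come from $\bar f$. Then $T$ is independent of the split, and $S^\diamond=T$ on the event above.

Given $T$, each $|T\cap B_j|$ is hypergeometric. The vector $z(T)$ has mean $(x,x,y,y)$, with $x,y$ computed from $T$, and its coordinates have variance $O(1/n)$. By Chebyshev's inequality and the uniform continuity of $H$, with probability $1-o(1)$,
$$f(T)\le\bar f(T)+\varepsilon'\le\mathrm{val}(G)+2\varepsilon'.$$

Thus $f(S^\diamond)\le(\mathrm{val}(G)+\varepsilon)\mathrm{OPT}$ with probability $1-o(1)$ over the split, the samples and the coins. By averaging, the same holds for some fixed split. $\Box$

The two lemmas give matching bounds for uniform samples.

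**Theorem 1.** *For every nonnegative submodular $f$, Algorithm 1 with $m$ samples from $\mathcal D_{1/2}$ satisfies*
$$\mathbb E f(S^\diamond)\ge\frac6{17}\,\mathrm{OPT}-\frac{n\delta}{\sqrt m}.$$
*In particular, $\lceil n^2/\varepsilon^2\rceil$ exact samples give ratio $6/17-\varepsilon$.*

*Proof:* Condition on the samples. By Lemma 1 and then (2),
$$
\begin{aligned}
17\,\mathbb E[f(S^\diamond)\mid\text{samples}]&=8G_f(c)+9G_f(a,a,b,b)\\
&\ge6\,\mathrm{OPT}+8\big(G_f(c)-G_f(c^2)\big)+8\big(G_f(c)-G_f(c^3)\big)\\
&\ge6\,\mathrm{OPT}-8\,\mathrm{err}.
\end{aligned}
$$
Lemma 3 in the appendix gives $\mathbb E[\mathrm{err}]\le2n\delta/\sqrt m$. $\Box$

Applying Markov's inequality to $\mathrm{err}$ also gives the guarantee with high probability over the samples, as in the definition of Balkanski et al. (2017).

**Theorem 2.** *For every $\varepsilon>0$ there is $\kappa>0$ such that, for all large $n$, no algorithm with at most $e^{\kappa n}$ exact samples from $\mathcal D_{1/2}$ has ratio $6/17+\varepsilon$. This holds even with the local queries of Lemma 2. Consequently, the optimal ratio for $\mathcal D_{1/2}$ is exactly $6/17$.*

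*Proof:* Let $W(z_2,z_3)$ be the piecewise bilinear interpolant of the following values.

| | $z_3=0$ | $z_3=1/2$ | $z_3=1$ |
|---|---|---|---|
| $z_2=0$ | 0 | 3 | 6 |
| $z_2=1/2$ | 2 | 5 | 3 |
| $z_2=1$ | 0 | 2 | 0 |

The increments along the three rows are $(3,3)$, $(3,-2)$ and $(2,-2)$. Those down the three columns are $(2,-2)$, $(2,-3)$ and $(-3,-3)$. Both families are nonincreasing in both coordinates, so $W$ is DR-submodular by Lemma 4. Hence so is the nonnegative function
$$Q(z)=12z_1(1-z_4)+8z_1(1-z_2)+8z_3(1-z_4)+W(z_2,z_3).$$
Direct evaluation gives
$$Q(1,0,1,0)=34,\qquad Q(c)=Q(c^2)=Q(c^3)=12,\qquad Q(c^1)=Q(c^4)=7.$$
Thus $Q/34\in\mathcal G_{1/2}$.

To compute $\mathrm{val}(Q/34)$, write $x=(1+\xi)/2$ and $y=(1-\eta)/2$ with $\xi,\eta\in[-1,1]$. Then
$$Q(x,x,y,y)=7+3\xi+3\eta+3\xi\eta-2\xi^2-2\eta^2+W(x,y).$$
There are four cases.

| Signs | $W(x,y)$ | $Q(x,x,y,y)-12$ |
|---|---|---|
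| $\xi,\eta\ge0$ | $5-3\xi-3\eta+\xi\eta$ | $-2(\xi-\eta)^2$ |
| $\xi\ge0\ge\eta$ | $5-3\xi+2\eta$ | $5\eta+3\xi\eta-2\xi^2-2\eta^2$ |
| $\eta\ge0\ge\xi$ | $5+2\xi-3\eta$ | $5\xi+3\xi\eta-2\xi^2-2\eta^2$ |
| $\xi,\eta\le0$ | $5+2\xi+2\eta+5\xi\eta$ | $5\xi+(5+4\xi)\eta-2(\xi-\eta)^2$ |

Every summand in the last column is nonpositive, and all vanish at $\xi=\eta=0$. Therefore $\mathrm{val}(Q/34)=12/34=6/17$.

Apply Lemma 2 with $\varepsilon/3$. Since $f\le\mathrm{OPT}$, the resulting instance has $\mathbb E f(S^\diamond)\le(6/17+2\varepsilon/3)\mathrm{OPT}$. Together with Theorem 1, this determines the optimal ratio. $\Box$

The same reduction applies to every sampling probability.

**Theorem 3.** *For every fixed $\theta\in(0,1)$, the optimal ratio for $\mathcal D_\theta$ is*
$$\gamma(\theta)=\inf_{G\in\mathcal G_\theta}\mathrm{val}(G).$$
*Ratio $\gamma(\theta)-\varepsilon$ is attained with $\lceil n^2/(\theta(1-\theta)\varepsilon^2)\rceil$ exact samples by an algorithm that uses only the signs of the estimates (1). Ratio $\gamma(\theta)+\varepsilon$ requires $e^{\Omega(n)}$ samples.*

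*Proof:* The hardness follows from Lemma 2, as in Theorem 2.

For the algorithm, identify each $G\in\mathcal G_\theta$ with its 81 grid values. Then $\mathcal G_\theta$ is convex. The probability measures $\nu$ on $[0,1]^2$ form a convex, weakly compact set, and $\mathbb E_{(x,y)\sim\nu}G(x,x,y,y)$ is linear and continuous in each of $\nu$ and $G$. By Sion's minimax theorem, there is a measure $\nu$ with
$$\mathbb E_\nu G(x,x,y,y)\ge\gamma(\theta)\qquad\text{for all }G\in\mathcal G_\theta.$$
By Carathéodory's theorem, $\nu$ can be chosen with finite support. It depends only on $\theta$.

The algorithm draws $(x,y)\sim\nu$. It then includes items of $A$ with probability $x$ and other items with probability $y$, independently.

Let $\tau$ be the piecewise linear function with $\tau(0)=\tau(1)=0$ and $\tau(\theta)=1$. Let $\widehat G_f$ be the grid interpolant of $G_f$, and set
$$G'(z)=\widehat G_f(z)+\sum_{j=1}^4\mathrm{err}_j\,\tau(z_j).$$
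Lemma 4 and (2) show that $G'/\mathrm{OPT}\in\mathcal G_\theta$ and that $G'\le G_f+\mathrm{err}$. Hence
$$\mathbb E_\nu G_f(x,x,y,y)\ge\gamma(\theta)\,\mathrm{OPT}-\mathrm{err}.$$
Lemma 3 completes the proof. $\Box$

### 5.1. Discussions

We add three remarks.

First, hedging between a uniformly random set and the set of items with positive contribution cannot reach $6/17$, whatever the mixing probability. Consider
$$G(z)=\tfrac14z_1(1-z_4)+\tfrac38\Big(z_1(1-z_2)+z_3(1-z_4)+\min\{z_2,\tfrac12\}\min\{1-z_3,\tfrac12\}\Big).$$
This function belongs to $\mathcal G_{1/2}$, and $G(c)=G(1,1,0,0)=11/32<6/17$. In the instance that Lemma 2 builds from $G$, an item $i\in B_j$ has $|B_j|\Delta(i)\to\partial_jH(c)$. By Lemma 5, the items with positive contribution are therefore those of $B_1\cup B_2$ for large $n$. Both candidates then have value arbitrarily close to $11/32$.

Second, the quadratic sample size is necessary under noise. Consider binary feedback and functions with $\mathrm{OPT}=1$. By Theorem 1 and Lemma 6, every fixed ratio strictly between $1/4$ and $6/17$ takes $\Theta(n^2)$ samples. Ratio $1/4$ takes none. We do not know whether exact samples allow a subquadratic bound.

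Third, we have a closed form for $\gamma(\theta)$ only at $\theta=1/2$. Still, Theorem 3 shows that very sparse samples help little. The function $z_1(1-z_2)+\theta^2\tau(z_2)$ belongs to $\mathcal G_\theta$, so $\gamma(\theta)\le1/4+\theta^2$.

## 6. Appendix

**Lemma 3.** *The estimates (1) satisfy $\mathbb E[\mathrm{err}]\le n\delta/\sqrt{\theta(1-\theta)m}$.*

*Proof:* The estimate $\widetilde\Delta(i)$ is the average of $m$ independent copies of
$$\phi\cdot\frac{\mathbf 1[i\in S]-\theta}{\theta(1-\theta)}.$$
This variable has mean $\Delta(i)$ and second moment at most $\delta^2/(\theta(1-\theta))$. By the Cauchy–Schwarz inequality,
$$\mathbb E|\widetilde\Delta(i)-\Delta(i)|\le\frac{\delta}{\sqrt{\theta(1-\theta)m}}.$$
The four blocks partition $\Omega$, so $\mathrm{err}$ is the sum of these errors over all items. $\Box$

**Lemma 4.** *Let $g$ be a function on $\{0,\theta,1\}^d$. Suppose that, in each direction, its slopes between consecutive grid points are nonincreasing in every coordinate. Then its piecewise multilinear interpolant $\widehat g$ is DR-submodular. In particular, if $G$ is DR-submodular on $[0,1]^d$, then its grid interpolant $\widehat G$ is DR-submodular and $\widehat G\le G$.*

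*Proof:* Fix a direction $j$ and one of the two grid intervals for $z_j$. Within that interval, $\partial_j\widehat g$ is the interpolant, in the other coordinates, of the corresponding grid slopes. Interpolation uses nonnegative weights and preserves monotonicity in each coordinate. Thus $\partial_j\widehat g$ is nonincreasing in the other coordinates, and it does not increase when $z_j$ crosses $\theta$. Integrating in $z_j$ proves DR-submodularity.

The grid values of a DR-submodular $G$ satisfy the hypothesis. The inequality $\widehat G\le G$ follows by applying concavity one coordinate at a time. $\Box$

**Lemma 5.** *Let $G\in\mathcal G_\theta$ and $\varepsilon>0$. There are a nonnegative, Lipschitz, DR-submodular function $H$ on $[0,1]^4$, positive rationals $w_1,\dots,w_4$ with sum $1$, and $r\in(0,1)$ such that:*

1. *$|H-G|\le\varepsilon$ everywhere.*
2. *On the box $\|z-c\|_\infty\le r$, the function $H$ is smooth and depends only on $w_1z_1+w_2z_2$ and $w_3z_3+w_4z_4$.*
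3. *$\partial_jH(c)$ is positive for $j=1,2$ and negative for $j=3,4$.*

*Proof:* We first move the cell boundaries away from $c$. We then replace the function near $c$ by its tangent plane and restore DR-submodularity.

*Moving the boundaries.* Let $P$ be the multilinear polynomial that equals $G$ on the cell $[0,\theta]^2\times[\theta,1]^2$. This cell contains $c$ and all four points $c^j$. The conditions $G(c^j)\le G(c)$ say that $\partial_jP(c)\ge0$ for $j=1,2$ and $\partial_jP(c)\le0$ for $j=3,4$. Define
$$H_0(z)=G\big((1-\rho)z+\rho(0,0,1,1)\big)+\lambda_1z_1+\lambda_2z_2+\lambda_3(1-z_3)+\lambda_4(1-z_4),$$
where $\rho\in(0,1)$ and each $\lambda_j\in[\varepsilon/20,\varepsilon/10]$.

The function $H_0$ is nonnegative, Lipschitz and DR-submodular. At $z=c$, the argument of $G$ is interior to the cell, so $H_0$ is a polynomial near $c$.

As $\rho\to0$, the first term tends uniformly to $G$, and its gradient at $c$ tends to $\nabla P(c)$. For small $\rho$, we therefore have $|H_0-G|\le\varepsilon/2$, and the vector $v=\nabla H_0(c)$ satisfies $v_1,v_2>0>v_3,v_4$. Choose the $\lambda_j$ so that $v$ is rational, and set $w_j=|v_j|/\|v\|_1$. The tangent plane
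$$L(z)=H_0(c)+v\cdot(z-c)$$
then depends only on the two weighted sums in the statement.

*Flattening.* Fix a smooth function $\zeta:\mathbb R^4\to[0,1]$ that equals $1$ on $[-1,1]^4$ and is supported in $(-2,2)^4$. Put
$$\Gamma_r(z)=\zeta\big((z-c)/r\big)\,\big(H_0(z)-L(z)\big).$$
For small $r$, this function is smooth and vanishes outside the box of radius $2r$ around $c$. On that box, $H_0-L$ is $O(r^2)$, its first derivatives are $O(r)$, and its second derivatives are $O(1)$. By the product rule, there is a constant $K$, independent of $r$, such that
$$|\Gamma_r|\le Kr^2,\qquad|\partial_i\partial_j\Gamma_r|\le K\quad\text{for all }i,j.$$

*Restoring DR-submodularity.* Let $\psi_r(t)=r\sqrt{r^2+t^2}$. Then $0\le\psi_r\le2r$ on $[-1,1]$. Its second derivative $r^3/(r^2+t^2)^{3/2}$ is positive everywhere and exceeds $1/12$ for $|t|\le2r$. With $K'=12K/w_{\min}^2$, where $w_{\min}=\min_jw_j$, define
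$$J(z)=Kr^2-\Gamma_r(z)+K'\big(2r-\psi_r(w\cdot z-\theta)\big),\qquad H=H_0+J.$$

The function $J$ is smooth, nonnegative and $O(r)$. Inside the box of radius $2r$, we have $|w\cdot z-\theta|\le2r$, so
$$\partial_i\partial_jJ\le K-K'w_iw_j/12\le0.$$
Outside that box, $\partial_i\partial_jJ=-K'w_iw_j\psi_r''\le0$. Thus $J$ is DR-submodular, and so is $H$. For small $r$, we have $|H-G|\le\varepsilon$.

On the box of radius $r$,
$$H(z)=L(z)-K'\psi_r(w\cdot z-\theta)+\text{constant},$$
which proves the second claim. Since $\psi_r'(0)=0$, we have $\nabla H(c)=v$, which proves the third. $\Box$

**Lemma 6.** *Let $n$ be even. For every algorithm that receives $m$ samples from $\mathcal D_{1/2}$ with binary feedback, there is a nonnegative submodular $f$ with $\mathrm{OPT}=1$ and*
$$\mathbb E f(S^\diamond)\le\frac14+\frac{3\sqrt{2m+n}}{2n}.$$

*Proof:* We bound the advantage of the output by its mutual information with the instance, as in Russo and Zou (2016).

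Arrange the items in $N=n/2$ pairs. A uniformly random $\sigma\in\{\pm1\}^N$ selects one item from each pair, and the selected items form $O$. Let
$$f(S)=\frac{|S\cap O|}N\Big(1-\frac{|S\setminus O|}N\Big).$$
This is a directed cut function, so it is submodular, and its maximum is $1$.

Define
$$D(\sigma,S)=\frac{|S\cap O|-|S\setminus O|}N=\frac1N\sum_{i=1}^N\sigma_id_i(S),$$
where each $d_i(S)\in\{-1,0,1\}$ does not depend on $\sigma$. The arithmetic–geometric mean inequality gives
$$f(S)\le\frac{(1+D)^2}4\le\frac14+\frac34|D|. \tag{8}$$

For a uniform set $S$, the value $f(S)$ is a product of two independent variables, each with mean $1/2$ and variance $1/(4N)$. Hence $\mathbb E(f(S)-1/4)^2\le3/(16N)$. Also,
$$\mathrm{KL}\big(\mathrm{Ber}(t)\,\|\,\mathrm{Ber}(1/4)\big)\le\tfrac{16}3(t-1/4)^2.$$
For every $\sigma$, the law of one sample therefore has divergence at most $1/N$ from the law of a uniform set with an independent $\mathrm{Ber}(1/4)$ label. By additivity and data processing, $I(\sigma;S^\diamond)\le m/N$.

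For fixed $S$ and $\lambda>0$, we have $\mathbb E_\sigma e^{\lambda|D(\sigma,S)|}\le2e^{\lambda^2/(2N)}$. The Donsker–Varadhan inequality now yields
$$\lambda\,\mathbb E|D(\sigma,S^\diamond)|\le\frac mN+\ln2+\frac{\lambda^2}{2N}.$$
Optimizing $\lambda$ gives
$$\mathbb E|D(\sigma,S^\diamond)|\le\frac{\sqrt{2(m+N)}}{N}=\frac{2\sqrt{2m+n}}{n}.$$
By (8), the claimed bound holds on average over $\sigma$, and hence for some $\sigma$. $\Box$
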